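# Phragmén's Rule and Equal Shares with Few Seats: Realizing an Outcome with Prescribed Ballots Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether Proportional Approval Voting (PAV) can elect a given committee that is blocked by a given deviation is a linear feasibility problem in the ballot frequencies. Peters (2025) used this to find core-stable committees for up to 8 seats, and noted that the method does not apply to Phragmén's sequential rule or the Method of Equal Shares (MES). We show that no algorithm can replace it when some voters are fixed and the permitted ballots are prescribed. Given an election and a list of ballots, it is undecidable whether adding any number of voters with these ballots can make the rule return a given set of winners. This holds with 5 seats for Phragmén's rule and for MES completed by Phragmén's rule, and with 6 seats for MES without completion. For the first two rules, it holds with 8 seats if we also require that a given deviation blocks the outcome. We then consider the problem without fixed voters, with the order of the winners prescribed and the number of seats part of the input. It is $\exists\mathbb R$-complete if ties are forbidden, and the smallest solution can have doubly exponentially many voters. If ties are broken by a priority order, it is equivalent to Hilbert's tenth problem over $\mathbb Q$.

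## 1 Introduction

In an approval-based committee election, each voter names the candidates she approves, and a voting rule fills $k$ seats. Aziz et al. (2017) proposed to judge such rules by the *core*: no group of voters should be able to spend its share of the seats on a set $T$ that all its members prefer to the committee. The best-known proportional rules are PAV (Thiele, 1895), the sequential rule of Phragmén (1894), and MES (Peters and Skowron, 2020). All three can fail the core, and one would like to be able to find out when.

For PAV, Peters (2025) gave a method. Fix a committee $W$ and a set $T$, and take one variable for the frequency of each ballot. The statements that PAV selects $W$ and that $T$ blocks $W$ are linear in these variables. By solving such programs, he showed that some PAV committee is in the core whenever $k\le 8$. The method also handles side conditions. Forbidding a ballot deletes a variable, and fixing some of the voters leads to an integer linear program.

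In his conclusions, Peters observes that Phragmén's rule and MES do not admit such programs, because they multiply ballot frequencies by prices that themselves depend on the frequencies. This rules out one technique. We ask whether *any* algorithm can do for these rules what linear and integer programming do for PAV:

> Given some fixed voters, a list of permitted ballots and a set $W$, can we add voters with permitted ballots so that the rule returns $W$? Can we do it so that a given set $T$ blocks $W$?

In this paper, we show that these questions are undecidable, even with few seats (Theorem 5.2). For the first question, 5 seats suffice for Phragmén's rule and for completed MES, and 6 seats suffice for MES without completion. For the second question, 8 seats suffice for Phragmén's rule and completed MES. The candidates, the permitted ballots and the targets can be fixed once and for all, so that the input is a single number, the size of one group of voters. In this way every recursively enumerable set arises, whereas PAV produces only eventually periodic sets. Whenever the answer to one of our instances is yes, it is witnessed by an election without ties.

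We then drop the fixed voters. As in the programs of Peters, only the ballot frequencies now matter. Here we prescribe the order in which the winners are elected, and we let $k$ grow. Deciding whether a profile on the permitted ballots produces this order without ties is complete for the existential theory of the reals, and the smallest such election can have $2^{2^{\Omega(m)}}$ voters for $m$ candidates. With a tie-breaking order, the problem is equivalent to Hilbert's tenth problem over $\mathbb Q$, which recent preprints show to be undecidable.

All these results come from one construction. Large blocks of voters determine when each seat is filled. Comparatively small groups decide whether it goes to the intended winner or to a nearly identical rival. A small group that has already paid for a winner counts with a reduced weight, so each comparison with a rival is an inequality between products. Two independent reduction factors turn out to be enough to multiply any number of pairs of integers, which is why few seats suffice.

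## 2 Related Work

**Linear rules.** Linear programs have also been used to study sequential PAV (Skowron, 2021). Xia (2025) shows that Thiele methods, their sequential variants and core stability depend only on the position of the profile relative to finitely many hyperplanes, and that Phragmén's rule does not. To our knowledge, this nonlinearity is the strongest previously known obstacle to the search described above.

**The core.** Becker, Greger and Peters (2026) proved that the core is always non-empty, using a new rule. Our results concern the failures of the established rules. Peters (2025) gives examples, involving ties, in which Phragmén's rule fails the core for $k=6$ and MES fails it for $k=7$. The counterexample inside our construction drains a coalition's money through candidates that outsiders help to buy. Brill et al. (2023) use this mechanism to show that Phragmén's rule violates extended justified representation.

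**Control and uncertain weights.** Our first question is a form of control by adding voters (Bartholdi, Tovey and Trick, 1992) with an unlimited supply of each voter type. It is closest to the possible winner problem with uncertain weights of Baumeister et al. (2012), who solve the rational version by linear programming for many single-winner rules. For Phragmén's rule, candidate control is NP-complete (Faliszewski et al., 2026), and deciding uniqueness of the outcome is coNP-complete (Janeczko and Faliszewski, 2023). In both of these problems the search space is finite.

**Universality.** Section 6 parallels classical results on point configurations: the universality theorem of Mnëv (1988), the coordinate lower bound of Goodman, Pollack and Sturmfels (1989), and the link between rational realizability and Hilbert's tenth problem (Sturmfels, 1987). Peters (2017) obtained results of this kind for recognizing Euclidean preferences. Packing many unknowns into the digits of one number, as we do in Lemma 5.1, is a standard Diophantine technique (Matiyasevich and Robinson, 1975).

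## 3 Preliminaries

Let $C$ be a set of $m$ candidates and let $k$ be the number of seats. A *ballot* is a non-empty subset of $C$. A *profile* gives each ballot a non-negative rational weight, with total weight $n>0$. An *election* is a profile with integer weights, which we read as numbers of voters. Sums over voters are always weighted. The *supporters* of a candidate are the voters who approve it.

Let $q=n/k$. A set $T$ with $1\le|T|\le k$ is a *deviation* from $W$ if the ballots $A$ with $|A\cap T|>|A\cap W|$ have total weight at least $|T|q$. A committee is in the *core* if there is no deviation from it.

We study three rules. In each of them, voters have balances and a seat costs $q$.

- **Phragmén's rule.** Balances are 0 at time 0 and grow at unit speed. Once the supporters of an unelected candidate hold $q$ in total, it is elected and their balances are set to 0. The rule stops after $k$ rounds, or when no unelected candidate has a supporter.
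- **MES.** Balances start at 1. An unelected candidate is *affordable* if its supporters hold at least $q$. Its *price* is then the least $\rho$ for which the amounts $\min(\rho,\text{balance})$ of its supporters sum to $q$. Each round elects an affordable candidate of least price, and its supporters pay these amounts. The rule stops when nothing is affordable, possibly with fewer than $k$ winners.
- **Completed MES.** Run MES, then continue with Phragmén's rule from the remaining balances, starting the clock at time 1.

Ties are broken by a *priority order* on $C$, which is part of the input. Scaling the profile changes nothing. The *history* of a run is the sequence of its winners.

A voter's *offer* in a Phragmén round is her balance at the moment of the election. In an MES round it is $\min(\rho,\text{balance})$, where $\rho$ is the winner's price. Offers depend only on the ballot and on the winners, times and prices, so they are defined for ballots of weight zero as well. A candidate *is offered* the sum of the offers of its supporters. A voter is *fresh* if she approves no candidate elected so far. The following facts are immediate from the definitions.

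- **(F1)** The winner of a round is offered exactly $q$. Every other unelected candidate is offered at most $q$, and strictly less if it has priority over the winner.
- **(F2)** Within a round, offers are non-decreasing in the balance. Fresh voters make the largest offer, and it is positive.
- **(F3)** Prices do not decrease from one MES round to the next. During these rounds, a voter's balance is the positive part of 1 minus the prices of the winners she approves.

A run is *tie-free* if in every round all other unelected candidates are offered less than $q$, and in every MES round the winner's supporters hold more than $q$. These conditions are strict, as is the condition that ends the MES rounds. Hence the history of a tie-free run survives small changes of the weights, and its times, prices and offers vary continuously.

## 4 Encoding Inequalities in Elections

In this section, we translate systems of bilinear inequalities into lists of ballots.

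### 4.1 The construction

**Definition 4.1.** A *system* has finitely many *variables* and $d\ge2$ *multipliers* $\mu_1,\dots,\mu_d$. We put $\mu_0=1$. A *term of class $j$* is a product $\mu_jv$, where $v$ is a variable. A *constraint* has the form $X>Y$ or $X\ge Y$, where $X$ and $Y$ are sums of terms, possibly empty and possibly with repetitions. Every system includes variables $u_0,\dots,u_d$ and the constraints $\mu_ju_j>0$.

A *solution* assigns non-negative rationals to the variables and multipliers so that all constraints hold. It is *small* if $\frac1{20}>\mu_1>\dots>\mu_d>0$.

Fix a system. The *main candidates* are $a,b,r_1,\dots,r_d,z$. The construction has three variants, each with a target history and a distinguished subsequence of it, called the *chain*.

| variant | rule | seats | target history | chain |
|---|---|---|---|---|
| plain | Phragmén or completed MES | $k=d+3$ | $a,b,r_1,\dots,r_d,z$ | $a,b,r_1,\dots,r_d,z$ |
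| core | Phragmén or completed MES | $k=d+6$ | $c_1,c_2,c_3,a,b,r_1,\dots,r_d,z$ | $a,b,r_1,\dots,r_d,z$ |
| uncompleted | MES | any $k\ge3d$ | $r_1,\dots,r_d,a,b,z$ | $a,b,z$ |

Let $W$ be the set of candidates in the target history.

**Base ballots.** Every variant has the ballot $\{w\}$ for each main candidate $w$. In addition:

- the plain variant has $\{f_1\},\dots,\{f_k\}$, for new candidates $f_i$;
- the uncompleted variant has $\{f_1\},\dots,\{f_k\}$, $\{r_1,a\}$ and $\{r_2,b\}$;
- the core variant has $\{x\}$, $\{y\}$, $\{x,y,c_i\}$ and $\{c_i,w\}$, for $i=1,2,3$ and all main $w$.

In the core variant we put $T=\{x,y\}$. The *spare ballot* is $\{x\}$ in the core variant and $\{f_1\}$ otherwise.

**Term ballots.** Each occurrence of a term $\mu_jv$ in a constraint gets its own ballot, which we call a ballot *of $v$* and *of class $j$*. An occurrence on the left (larger) side gets the *left ballot* $\{b,r_j,z\}$. An occurrence on the right side gets the *right ballot* $\{a,r_j\}$. For $j=0$ we omit $r_j$.

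**Rivals.** We now add further candidates to these ballots.

- For each left ballot $A$ and each right ballot $A'$ of the same variable, there is a *rival of $a$*. It is put on $A$, and on every ballot containing $a$ other than $A'$.
- For each constraint, there is a *rival of $z$*. It is put on the right ballots of that constraint, and on every ballot containing $z$ other than the left ballots of that constraint.

We keep naming ballots by their contents before the rivals were added. Ballots are treated as labeled: if two coincide as sets, voters casting that set may be attributed to either one. The rivals of strict constraints have the highest priority. They are followed by the main candidates, with $a$ ahead of $b$, and then by all other candidates.

**Example 4.2.** The constraint $\mu_1v>v'$ has the left ballot $\{b,r_1,z\}$ and the right ballot $\{a\}$. Suppose these have weights $v$ and $v'$, and that Phragmén's rule elects each main candidate $w$ at time $t_w$. In the last round, $z$ beats the rival of this constraint exactly if $(t_z-t_{r_1})v>(t_z-t_a)v'$. Thus the multiplier is a ratio of waiting times. The rivals of $a$ ensure that a variable cannot take a larger value on left sides than on right sides.

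### 4.2 From runs to solutions

**Lemma 4.3.** *Consider a run, possibly with further candidates and voters. Suppose that all main candidates are elected, that the chain is elected in its order, and that the term ballots contain no other winner. Let $\lambda_j$ and $\lambda_j'$ be the offers of left and right ballots of class $j$ in the round of $z$. Then:*

1. *$\lambda_j\le\lambda_j'$ for all $j$;*
2. *if all $\lambda_j$ are positive, then in the round of $a$ every term ballot offers as much as a fresh voter.*

*Proof.* First consider the plain and core variants. In the round of $a$ all term ballots are fresh, which gives (2). For (1), compare the balances of a left and a right ballot of class $j$ just after $b$ is elected. If $b$ is elected in a Phragmén round, the left balance is 0. Otherwise $a$ and $b$ are both elected in MES rounds, and the balances are $1-\rho(b)\le1-\rho(a)$ by (F3). From then until the round of $z$, the two ballots approve the same winners. Both balances therefore undergo the same non-decreasing operations, and (F2) gives (1).

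In the uncompleted variant, (1) follows directly from (F2), (F3) and $\rho(a)\le\rho(b)$. For (2), a ballot of class $j$ is fresh in the round of $a$ unless $r_j$ was elected earlier. In that case, $\lambda_j>0$ implies $1-\rho(r_j)>\rho(b)\ge\rho(a)$, so the ballot offers $\rho(a)$. ∎

**Lemma 4.4.** *If a profile on the constructed ballots has the target history, then the system has a solution. If the profile is an election, the variables can be taken to be integers between $0$ and $n$.*

*Proof.* Write $n_A$ for the weight of a term ballot $A$, and $j(A)$ for its class. For each constraint, apply (F1) to $z$ and the rival of that constraint. Their common supporters cancel, leaving
$$\sum_{A\text{ left}}\lambda_{j(A)}\,n_A\;\ge\;\sum_{A'\text{ right}}\lambda'_{j(A')}\,n_{A'},\tag{1}$$
where the sums range over the ballots of the constraint. The inequality is strict if the constraint is. In particular, the constraints $\mu_ju_j>0$ give $\lambda_j>0$ for all $j$.

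By Lemma 4.3(2), all term ballots make the same positive offer in the round of $a$. Applying (F1) to $a$ and its rivals, we get
$$n_A\le n_{A'}\quad\text{for each left ballot }A\text{ and right ballot }A'\text{ of the same variable.}\tag{2}$$

Give each variable the largest weight of one of its left ballots, or 0 if it has none. Put $\mu_j=\lambda_j/\lambda_0$, which is rational because all times and prices are. In (1), replace each weight by the value of its variable, and each $\lambda_j'$ by $\lambda_j$. The left side does not decrease. By (2) and Lemma 4.3(1), the right side does not increase. Dividing by $\lambda_0$ gives the constraint. ∎

### 4.3 From solutions to runs

We first choose weights for the base ballots that produce the desired multipliers. In the next lemma the rivals are left out. The total weight is $k$, so $q=1$.

**Lemma 4.5.** *Let $\frac1{20}>\mu_1>\dots>\mu_d>0$ be rational. There is a profile $Q$ of total weight $k$, positive exactly on the base ballots, whose run has the target history and is tie-free except that $b$ ties with $a$ in the round of $a$. It has the following properties.*

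- *(a) For some $\lambda>0$, every term ballot of class $j$ offers $\lambda\mu_j$ in the round of $z$.*
- *(b) After a chain member is elected, its supporters hold less than $1$ for the rest of the run.*
- *(c) If $w'$ directly follows $w$ in the chain, then in the round of $w'$, a voter who approves $w$ and no other winner offers less than $\frac9{10}$ of what a fresh voter offers.*
- *(d) In the core variant, the voters who prefer $T$ to $W$ have weight more than $2$.*

*Moreover, arbitrarily close to $Q$ there are tie-free profiles $Q'$ with the target history that satisfy (b)–(d). Their offers are arbitrarily close to those of $Q$.*

*Proof.* For the first two variants, take a small rational $\eta>0$ and define times
$$t_a=t_b=\theta(1-\eta),\qquad t_{r_j}=\theta(1-\eta\mu_j),\qquad t_z=\theta.$$
The rational number $\theta$ will be determined by the requirement that the total weight is $k$.

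*Plain variant.* Give each $\{w\}$ weight $1/t_w$ and each $\{f_i\}$ weight $1/k$. As $\eta\to0$, all $t_w$ tend to $k/(k-1)$, so we may assume $1<t_w<2$. Nothing is affordable from balances of 1, so the two rules behave identically. They elect each main candidate $w$ at time $t_w$, while the $f_i$ are offered less than $2/k$. Property (a) holds with $\lambda=\theta\eta$. All main candidates are elected within a period of length $\theta\eta$, which gives (b) and (c) for small $\eta$.

*Core variant.* Put
$$(\rho_1,\rho_2,\rho_3)=(0.62,\,0.75,\,0.99),\qquad(g_1,g_2,g_3)=(0.55,\,0.35,\,0.30).$$
Give $\{x,y,c_i\}$ weight $g_i$. Give $\{y\}$ weight $0.4$ and $\{x\}$ weight $0.4+\delta$, for a small rational $\delta>0$. These five ballots prefer $T$ to $W$ and have weight $2+\delta$, which gives (d).

For each $i$, divide the weight $1/\rho_i-g_i$ equally among the $k-3$ ballots $\{c_i,w\}$. The candidates $c_i$ then have disjoint sets of supporters, of weights $1/\rho_i$. If each supporter of $c_i$ pays $\rho_i$, then the ballots $\{x,y,c_i\}$ pay $0.341$, $0.2625$ and $0.297$, in total $0.9005$. The ballots $\{c_i,w\}$ pay the remaining $0.659$, $0.7375$ and $0.703$, in total $2.0995$.

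Let $p=2.0995/(k-3)$. Choose the weight of $\{w\}$ so that the supporters of $w$ have total weight $(1+p)/t_w$. As $\eta,\delta\to0$, this total tends to $s$ and $t_w$ tends to $\tau$, where
$$s=\frac{k-2}{k-3}\in(1,\,1.2],\qquad\tau=\frac{k-0.9005}{k-2}\in(1,\,1.18325].$$
The ballots $\{c_i,w\}$ contribute less than $2.76/5$ to this total, so $\{w\}$ gets positive weight.

We check that MES elects $c_1,c_2,c_3$ at prices $\rho_1,\rho_2,\rho_3$. In round $i$, the later $c_{i'}$ are offered $\rho_i/\rho_{i'}<1$. The table bounds the other offers in the limit $\eta,\delta\to0$. Its last row bounds the total balance.

| round | $x$ or $y$ | a main candidate |
|---|---|---|
| 1 | $1.6\cdot0.62=0.992$ | $1.2\cdot0.62=0.744$ |
| 2 | $1.05\cdot0.75+0.55\cdot0.38=0.9965$ | $1.2\cdot0.75=0.9$ |
| 3 | $1.6-0.341-0.2625=0.9965$ | $(k-3.3965)/(k-3)$ |

All entries are less than 1, and the last row shows that nothing is affordable after round 3. Phragmén's rule elects the same three candidates at times $\rho_1,\rho_2,\rho_3$, with the same payments. Indeed, its offers are no larger than those of MES, since $\rho_i-\rho_l\le\min(\rho_i,1-\rho_l)$ for $l<i$.

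From time 1 on, the two rules coincide. At time $t$, the supporters of an unelected main candidate $w$ hold $(1+p)t/t_w-p$, which reaches 1 at time $t_w$. In the limit, the supporters of $x$ or $y$ hold at most $1.6\tau-0.9005\le0.9927$ until the last seat is filled. So the run is as claimed for small $\eta$ and $\delta$. Properties (a)–(c) follow as in the plain variant.

*Uncompleted variant.* Define prices
$$\rho(r_j)=\tfrac9{20}(1-\mu_j),\qquad\rho(a)=\rho(b)=\tfrac{11}{20},\qquad\rho(z)=\tfrac9{10}.$$
Give $\{r_1,a\}$ and $\{r_2,b\}$ weight $\frac95$ each. Choose the positive weight of $\{w\}$ so that the supporters of $w$ have total weight $1/\rho(w)$. The weight used so far is
$$\tfrac{40}{11}+\tfrac{10}9-\tfrac{18}5+\sum_j\frac1{\rho(r_j)}\;<\;1.15+2.34\,d\;<\;3d\;\le\;k.$$
Divide the remaining weight equally among the ballots $\{f_i\}$. Each gets less than 1, so no $f_i$ is ever affordable.

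A voter who has paid for one $r_j$ still holds more than $\frac{11}{20}$. Hence the supporters of each main candidate $w$ can all pay $\rho(w)$, and the main candidates are elected at these prices in the target order. Afterwards, the supporters of $a$ or of $b$ hold at most $\frac{20}{11}\cdot\frac9{20}<1$, and those of $z$ hold $\frac19$. This gives (b). In the round of $z$, a term ballot of class $j\ge1$ offers $\frac9{20}-\rho(r_j)=\frac9{20}\mu_j$, and one of class 0 offers $\frac9{20}$. This gives (a). The two ratios in (c) are $\frac9{11}$ and $\frac12$.

*Removing the tie.* In any variant, lower the time or price of $a$ slightly. Raise the weight of $\{a\}$ so that $a$ is again offered exactly 1, and take this weight from the spare ballot. Now $b$ is offered less than 1 in the round of $a$, and all strict inequalities persist. ∎

Call a new candidate a *copy* of a chain member $w$ if it lies on exactly the same base ballots as $w$. Every rival is a copy of $a$ or of $z$.

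**Lemma 4.6.** *Take $Q'$ as in Lemma 4.5, extended by any copies of chain members, and let $E$ be a fixed profile of further voters. For each chain member $w$, evaluate the offers of the voters in $E$ as in the round of $w$ in the run on $Q'$ without copies. Suppose that they offer strictly more to $w$ than to each copy of $w$. Then for all large $K$, the run on $KQ'+E$ has the target history and is tie-free. In the core variant, $T$ is a deviation from $W$.*

*Proof.* We use induction over the rounds of $Q'+E/K$. As long as the run follows the target history, the time or price of the next intended winner, and the offers at that time or price, converge to those of $Q'$ as $K\to\infty$.

In $Q'$, a copy of $w$ is offered the same amount as $w$ up to the round of $w$, and its supporters hold less than 1 afterwards, by (b). So all required inequalities are strict in the limit, except for the comparisons between $w$ and its copies in the round of $w$. In these comparisons the base ballots cancel, and $E$ decides strictly in favor of $w$ for large $K$. The last claim follows from (d). ∎

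**Lemma 4.7.** *If the system has a small solution, then some profile on the constructed ballots has the target history. In the core variant, $T$ is a deviation from $W$ in this profile. If all constraints are strict, the run can be chosen tie-free.*

*Proof.* Apply Lemma 4.5 to the multipliers of the solution. By (a) and Lemma 4.3(2), all term ballots make the same offer in the round of $a$, both in $Q$ and in any $Q'$ close to it.

Suppose first that all constraints are strict. Let $E$ give weight $v$ to each left ballot of a variable $v$, and weight $v+\gamma$ to each of its right ballots, where $\gamma>0$. Then $E$ offers more to $a$ than to its rivals. By (a), it offers more to $z$ than to its rivals if $\gamma$ is small and $Q'$ is close to $Q$. Now apply Lemma 4.6.

In general, start from $Q$ and give each term ballot of $v$ the weight $\varepsilon v$. Keep all times and prices of $Q$, so that all individual offers stay the same. Lower the weight of each base ballot $\{w\}$, $w$ main, so that $w$ is again offered exactly 1 in its round. Restore the total weight $k$ using the spare ballot. These changes are $O(\varepsilon)$. For small rational $\varepsilon>0$, all weights stay non-negative and all strict inequalities of Lemma 4.5 persist, including those for the rivals outside the rounds of $a$ and $z$.

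In its round, $a$ ties with $b$ and with its own rivals, and wins by priority. In its round, $z$ is offered $\varepsilon\lambda(X-Y)$ more than the rival of a constraint with sides $X$ and $Y$. This is positive for a strict constraint. For a weak constraint it is non-negative, and $z$ has priority. ∎

## 5 Few Seats

Our construction spends one seat per multiplier. We now show that two multipliers suffice when the variables are integers. We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970): for every recursively enumerable $S\subseteq\mathbb N$, there is an integer polynomial $F$ such that $N\in S$ if and only if $F(N,X_1,\dots,X_D)=0$ has a solution in $\mathbb N=\{0,1,2,\dots\}$.

### 5.1 Multiplying with two multipliers

**Lemma 5.1.** *Let $S\subseteq\mathbb N$ be recursively enumerable and let $d\ge2$. There is a system with $d$ multipliers, only strict constraints, and two distinguished variables $e$ and $\nu$, such that for all $N\in\mathbb N$:*

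1. *if $N\in S$, it has a small solution with integer variables, $e=1$ and $\nu=N$;*
2. *if it has any solution with integer variables, $e=1$ and $\nu=N$, then $N\in S$.*

*Proof.* Move the negative terms of $F$ to the other side and name all intermediate results. This gives finitely many equations of the forms $\alpha_i\alpha_j=\alpha_l$ and $\alpha_i+\alpha_j=\alpha_l$, in unknowns $\alpha_1,\dots,\alpha_L$ with $L\ge2$. They have a solution in $\mathbb N$ with $\alpha_1=N$ and $\alpha_L=1$ exactly if $N\in S$.

The system has variables $\beta_{ij}$ for $1\le i,j\le L$, intended to equal $\alpha_i\alpha_j$. We identify $\alpha_i$ with $\beta_{iL}$, and put $\nu=\alpha_1$ and $e=\alpha_L$. Define polynomials $G_j$ with coefficients $\gamma_{jl}$ by
$$G_j(X)=\sum_{i=1}^L\beta_{ij}X^{3i}=\sum_{l=0}^{3L}\gamma_{jl}X^l,$$
so that each $\gamma_{jl}$ is a variable or zero. Add variables $h_{jl}$ for $0\le l<3L$, and let $h_{j,3L}$ denote $\beta_{Lj}$.

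Below, $|X|<Y$ stands for two constraints, with negative terms moved across. For all $i,j$ and $0\le l<3L$, we impose
$$20\mu_1e<e,\qquad20\mu_2e<e,\qquad\mu_1\beta_{ij}<e,\tag{3}$$
$$|\mu_1(h_{jl}-\gamma_{jl})-h_{j,l+1}|<\mu_2e,\tag{4}$$
$$|\mu_2h_{j0}-\alpha_j|<\mu_2e.\tag{5}$$
We also impose $|\beta_{ij}-\alpha_l|<e$ for each equation $\alpha_i\alpha_j=\alpha_l$, and $|\alpha_i+\alpha_j-\alpha_l|<e$ for each equation $\alpha_i+\alpha_j=\alpha_l$.

*Proof of part 1.* Take a solution of the equations and set $\beta_{ij}=\alpha_i\alpha_j$. Choose an integer $\xi$ larger than 20 and than all $\beta_{ij}$. Put $\mu_1=1/\xi$ and $\mu_2=1/G_L(\xi)<\mu_1$. Define $h_{jl}=\xi h_{j,l+1}+\gamma_{jl}$ for decreasing $l$. Then $h_{j0}=G_j(\xi)=\alpha_jG_L(\xi)$, so all the absolute values vanish. Finally, set each $u_j$ to 1 and let any further multipliers decrease.

*Proof of part 2.* Write $\xi=1/\mu_1$ and $\zeta=1/\mu_2$, which need not be integers. By (3), both exceed 20, and all $\beta_{ij}<\xi$. By (4), we have $|h_{jl}-\gamma_{jl}-\xi h_{j,l+1}|<\xi/\zeta$. Multiplying by $\xi^l$ and summing over $l$ gives $|h_{j0}-G_j(\xi)|<2\xi^{3L}/\zeta$. Together with (5), this yields
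$$|G_j(\xi)-\zeta\alpha_j|<1+2\xi^{3L}/\zeta.\tag{6}$$

Take $j=L$. Since $\alpha_L=1$, $G_L(\xi)\ge\xi^{3L}$ and $\zeta>20$, we obtain
$$\zeta>\xi^{3L}-1-\xi^{3L}/10>\xi^{3L}/2.$$
So the right side of (6) is less than 5. Using (6) for both $j$ and $L$, we get
$$\Big|\sum_{i=1}^L(\beta_{ij}-\alpha_i\alpha_j)\,\xi^{3i}\Big|=|G_j(\xi)-\alpha_jG_L(\xi)|<5+5\xi.$$
The coefficients on the left are integers of absolute value less than $\xi^2$. Suppose one is non-zero, and let $i$ be the largest such index. Then the left side is at least $\xi^{3i}-2\xi^{3i-1}\ge\xi^3/2>5+5\xi$, a contradiction.

Hence $\beta_{ij}=\alpha_i\alpha_j$ for all $i$ and $j$. Since the variables are integers, the remaining constraints say that the $\alpha_i$ satisfy the equations. ∎

### 5.2 Undecidability

To prescribe only the set of winners, we need to force the order of the chain. We do this with further copies and a few fixed voters.

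**Theorem 5.2.** *Fix a rule and a committee size as in one of the following cases:*

- *(i) Phragmén's rule or completed MES, with $k\ge5$;*
- *(ii) MES, with $k\ge6$;*
- *(iii) Phragmén's rule or completed MES, with $k\ge8$.*

*For every recursively enumerable $S\subseteq\mathbb N$, there are a set of candidates with a priority order, a list $\mathcal B$ of ballots, two finite groups of voters $E_0$ and $E_1$, a set $W$, and in case (iii) a set $T$, such that the following are equivalent for every $N\in\mathbb N$.*

1. *$N\in S$.*
2. *One can add voters with ballots from $\mathcal B$ to $E_0+N\cdot E_1$ so that the rule returns $W$, and in case (iii) so that $T$ is a deviation from $W$.*
3. *One can do so with a tie-free run.*

*In case (i), "returns $W$" may be replaced by "elects $z$", for a certain candidate $z$.*

*Proof.* Apply the construction to the system of Lemma 5.1. Use the plain variant with $d=k-3$ in case (i), the uncompleted variant with $d=2$ in case (ii), and the core variant with $d=k-6$ in case (iii). Change the priority order so that all rivals come first.

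Whenever $w'$ directly follows $w$ in the chain, create $k$ *guards* of $w'$, and put them on every base and term ballot containing $w'$. Next we add *auxiliary voters*, whose ballots are exactly as written, with no rivals or guards added. For each guard $g$ of $w'$, add ten voters with ballot $\{w,g\}$. Then add voters with singleton ballots until the number of auxiliary supporters is

- $10k$ for each chain member and each rival of $z$,
- $10k+1$ for each guard, and
- $10k-1$ for each rival of $a$.

Let $E_0$ consist of the auxiliary voters and one voter for each term ballot of $e$. Let $E_1$ consist of one voter for each term ballot of $\nu$. Let $\mathcal B$ consist of the base ballots and the term ballots of all other variables.

Clearly, statement 3 implies statement 2.

*Statement 2 implies statement 1.* We first claim that if $w'$ directly follows $w$ in the chain, then $w'$ can only be elected after $w$. Suppose $w'$ is elected while $w$ is unelected. At most $k-1$ candidates were elected before, so some guard $g$ of $w'$ is unelected. Its $10k+1$ auxiliary supporters have ballots $\{g\}$ or $\{w,g\}$, so they are fresh. The candidate $w'$ has only $10k$ auxiliary supporters, and the other supporters of $g$ and $w'$ are the same. By (F2), $g$ is offered more than $w'$, contradicting (F1).

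In case (i), the claim shows that if $z$ is elected then so are all $k$ main candidates. Thus electing $z$ is equivalent to returning $W$.

Now suppose the rule returns $W$. No rival or guard is elected, so by the claim Lemma 4.3 applies. We follow the proof of Lemma 4.4. In the round of $z$, the auxiliary supporters of $z$ and of each of its rivals are fresh and equal in number. So (1) holds strictly, and all $\lambda_j$ are positive. In the round of $a$, the auxiliary supporters of $a$ and of its rivals are fresh, and the rivals have priority. So for a left ballot $A$ and a right ballot $A'$ of the same variable,
$$n_A+10k-1<n_{A'}+10k.$$
Since the weights are integers, (2) follows.

All ballots of $e$ have weight 1 and all ballots of $\nu$ have weight $N$. Give $e$ and $\nu$ these values, and define the other values as in Lemma 4.4. We obtain a solution with integer variables, so $N\in S$ by Lemma 5.1.

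*Statement 1 implies statement 3.* Take the small solution from Lemma 5.1. Let $E$ consist of the auxiliary voters and of $v$ voters for each term ballot of each variable $v$. Choose $Q'$ close to $Q$ in Lemma 4.5. The rivals and guards are copies of chain members, so it remains to check the hypothesis of Lemma 4.6.

- Between $a$ and one of its rivals, the term ballots cancel, and $a$ has one more fresh auxiliary supporter.
- Between $z$ and one of its rivals, the auxiliary voters cancel. The term ballots favor $z$, by (a) and the strictness of the constraints.
- Between $w'$ and one of its guards, the term ballots cancel. Let $\pi$ be the offer of a fresh voter and $\pi'$ that of a voter who has paid for $w$. The auxiliary voters offer $10k\pi$ to $w'$ and $(10k-9)\pi+10\pi'$ to the guard. The latter is smaller by (c).

Choose $K$ large and such that $KQ'$ has integer weights. Then $KQ'+E$ is the required election. ∎

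**Corollary 5.3.** *In each case of Theorem 5.2, the problem in statement 2 is undecidable, even if everything except $N$ is fixed. The number of voters that must be added in a yes-instance is not bounded by any computable function of $N$.*

*Proof.* Let $S$ be the halting set. A computable bound would allow us to decide membership in $S$ by exhaustive search. ∎

**Remark 5.4.** For PAV, the statements that $W$ has maximum score and that $T$ is a deviation form an integer linear program, whose size is polynomial for fixed $k$. So the corresponding problem is always decidable, and it is in NP for fixed $k$. The set of feasible $N$ is definable in Presburger arithmetic and is therefore eventually periodic.

## 6 No Fixed Voters

We now remove the fixed voters. An instance consists of the candidates, a priority order, the number $k$, a list of ballots, and a history. It is *realizable* if the rule produces this history on some profile that uses only the listed ballots. For sequential PAV, this is a linear feasibility problem.

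The three theorems of this section hold for each of our three rules. For Phragmén's rule and completed MES, they also hold if the instance specifies a set $T$ that must be a deviation from the outcome. The proofs are the same in all cases, using the appropriate variant of the construction.

**Lemma 6.1.** *Consider finitely many inequalities $p>p'$ or $p\ge p'$ in positive rational unknowns $X_1,\dots,X_D$, where $p$ and $p'$ are sums of monomials, with coefficients and exponents written in unary. In polynomial time, one can construct a system with $d=D+1$ that has a small solution if the inequalities are solvable, and no solution otherwise. If all inequalities are strict, then so are all constraints.*

*Proof.* We let $X_i$ stand for $(\mu_i-\mu_{i+1})/\mu_d$. The constraints $\mu_iu_0>\mu_{i+1}u_0$ for $1\le i\le D$ make these numbers positive.

For each monomial $X_{i_1}\cdots X_{i_s}$, introduce new variables $v_1,\dots,v_s$, and let $v_0=u_0$. If the monomial occurs in $p$, require $X_{i_l}v_{l-1}\ge v_l$ for all $l$. If it occurs in $p'$, require $v_l\ge X_{i_l}v_{l-1}$ for all $l$. After multiplying by $\mu_d$ and moving negative terms across, these are constraints. Finally, add each given inequality with every monomial replaced by its last variable $v_s$. If all given inequalities are strict, use $>$ throughout.

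In a solution, $v_s/u_0$ is at most the value of its monomial in $p$, and at least that value in $p'$. So the $X_i$ satisfy the inequalities.

Conversely, given the $X_i$, choose $\mu_d>0$ small and put $\mu_i=\mu_{i+1}+X_i\mu_d$. Set each $u_j$ to 1 and $v_l=X_{i_l}v_{l-1}$. In the strict case, use factors slightly smaller than $X_{i_l}$ in $p$, and slightly larger ones in $p'$. ∎

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences about the ordered field of real numbers.

**Theorem 6.2.** *Deciding whether an instance is realizable by a tie-free run is $\exists\mathbb R$-complete.*

*Proof.* For membership, use real variables for the weights, times, prices and balances. The conditions on the run form a formula of polynomial size. Tie-free runs survive small perturbations, and rational points are dense in the rational polytope of normalized profiles that satisfy the deviation requirement, if there is one. So a real solution yields a rational one.

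For hardness, we use the following $\exists\mathbb R$-complete problem (Mnëv, 1988; Shor, 1991; see Matoušek, 2014): given a prescribed orientation, clockwise or counterclockwise, for every triple from a finite set of labels, decide whether there are points in the plane with these orientations. Each condition says that a signed sum of six products of coordinates is positive. After translating and perturbing the points, we may require positive rational coordinates. Now apply Lemmas 6.1, 4.4 and 4.7. ∎

**Theorem 6.3.** *For every $d\ge2$, there is an instance with $O(d)$ candidates and $O(d)$ ballots that is realizable by a tie-free run, but such that every election realizing it has more than $2^{2^{d-1}}$ voters.*

*Proof.* Take the constraints
$$u_1>2\mu_1u_1,\qquad\mu_jv_j>v_j'\ \ (1\le j\le d),\qquad\mu_jv_j'>\mu_{j+1}v_j\ \ (1\le j<d),\qquad v_d'>0.$$
A small solution is given by $\mu_1=1/21$, $\mu_{j+1}=\mu_j^3$, $u_j=v_j=1$ and $v_j'=\mu_j/2$. So Lemma 4.7 gives a tie-free realization. Each variable occurs a bounded number of times, so there are $O(d)$ ballots and rivals. In the uncompleted variant we take $k=3d$.

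Every solution has $\mu_1<\frac12$ and $\mu_{j+1}<\mu_j^2$, and hence $\mu_d<2^{-2^{d-1}}$. By Lemma 4.4, a realizing election gives a solution whose variables are integers bounded by $n$. Then $v_d'\ge1$, and so $n\ge v_d>1/\mu_d$. ∎

Ties allow us to express equations, and it then matters that the weights are rational.

**Theorem 6.4.** *Realizability, with ties broken by the priority order, is equivalent under computable reductions to deciding whether an integer polynomial has a rational zero. A polynomial in $D$ unknowns reduces to an instance with $k\le3D+6$ seats.*

*Proof.* A polynomial $F$ has a rational zero exactly if $F(X_1-X_0,\dots,X_D-X_0)=0$ has a positive rational solution. Write this equation as $p\ge p'$ and $p'\ge p$, and apply Lemmas 6.1, 4.4 and 4.7 with $d=D+2$. The three variants use $D+5$, $D+8$ and $3D+6$ seats.

Conversely, all times and prices in a run on a rational profile are rational. So realizability is an existential sentence about the ordered field $\mathbb Q$. A rational number is non-negative exactly if it is a sum of four rational squares, so the sentence can be rewritten as a single polynomial equation. ∎

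A recent preprint of OpenAI (2026) shows that the existence of rational zeros is undecidable. A preprint of Bhargava and Burungale (2026) shows that $\mathbb Z$ is Diophantine in $\mathbb Q$, which together with Matiyasevich's theorem gives undecidability for a fixed number of unknowns. Granting these results, realizability without fixed voters is undecidable for some fixed $k$. None of our theorems depends on them.

## 7 Conclusions

Phragmén's rule and MES are easy to run, but the searches that integer programming solves for PAV are undecidable for them. For Phragmén's rule and completed MES, this includes the search for a prescribed core violation with 8 seats, a size at which PAV has no tie-free core violations at all. Theorem 6.2 shows what remains possible: if no voters are fixed and ties are excluded, the search can be handed to a solver for real arithmetic, and in general it is as hard as the existential theory of the reals.

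Our lower bounds rely on the list of permitted ballots, and they prescribe the outcome. They do not determine the largest $k$ for which these rules satisfy the core on all profiles. We also do not know whether one can decide, given only a list of ballots and $k$, if one of these rules satisfies the core on all profiles using those ballots. Finally, we have not tried to minimize the number of seats, and it would be interesting to know whether the problem of Section 5 is decidable for two or three seats.
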